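# How Much Should One Underestimate the Lipschitz Constant? A Second-Order Analysis of Lipschitz Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of the constant $K$ in least squares regression over $K$-Lipschitz functions of one variable. Bertsimas, Gamarnik, and Tsitsiklis noticed in a simulation that the best $K$ lies below the true Lipschitz constant $K_0$. We prove that this is a general phenomenon and determine its size. For equally spaced inputs, Gaussian noise, and a regression function whose absolute slope has quadratic maxima, the constant with the smallest squared error is almost surely $K_0-(\kappa+o(1))n^{-4/15}$, and we identify $\kappa>0$. The gain over $K_0$ is of order $n^{-14/15}$. Although this is a vanishing fraction of the error, hold-out validation detects it and underestimates $K_0$ by asymptotically the same amount. For maxima of order $p<3$, the optimal shortfall is of order $n^{-2p/(3p+9)}$. For $p\ge3$, no constant improves on the expected error at $K_0$ by more than $n^{-1+o(1)}$.

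**Keywords:** nonparametric regression, Lipschitz constraints, second-order asymptotics, validation

## 1. Introduction

Lipschitz regression estimates the function $f$ in the model

$$Y=f(X)+\sigma\psi \tag{1}$$

by minimizing the sum of squared residuals over all functions with a given Lipschitz constant $K$. Bertsimas, Gamarnik, and Tsitsiklis (1999) formulated the method as a quadratic program and proved it consistent when $K$ is at least the true constant $K_0$. In their experiment with the sine function (Section 5, figure 2), however, the error was smallest at a value below $K_0$. They suggested that some underestimation is profitable because it saves degrees of freedom. We ask whether this persists in large samples, and by how much one should underestimate.

Two kinds of results bear on this question. The first kind gives the order of the error when $K\ge K_0$. In one dimension the worst-case squared error is of order $n^{-2/3}$ (see van de Geer, 1990). Schmidt-Hieber and Zamolodtchikov (2024) obtained local rates, and Wang (2026) found the worst-case rates in every dimension. Milstein and Nussbaum (2001) treated the estimator as the solution of an optimal control problem.

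The second kind concerns the choice of the constraint. Takatsu, Zhang, and Kuchibhotla (2023) select the constant of a related estimator by sample splitting, and prove oracle inequalities up to constant factors. Chatterjee (2014) showed how the error of the lasso depends on its constraint level. Fang and Guntuboyina (2019) showed that misspecification can reduce the variability of least squares on a fixed polyhedron. A tighter constraint does not always help, even when it is correct (Al-Ghattas, 2026). None of these results locates the best $K$, because near $K_0$ the error changes only by a factor $1+o(1)$.

In this paper, we expand the error to second order. Lowering the constant from $K_0$ to $K_0-\delta$ reduces the random error along the whole interval, by an amount of order $\delta n^{-2/3}$. It creates approximation error only near the points where $f$ is steepest. For the sine function this costs an amount of order $\delta^{7/2}$, and the two effects balance at $\delta\asymp n^{-4/15}$.

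Our results are the following.

1. We determine the optimal shortfall, including its leading constant, for both the realized and the expected error (Theorem 1 in Section 6). The minimization is over all $K\ge0$.
2. We show that hold-out validation selects the same shortfall without knowledge of $f$ or $\sigma$. Härdle, Hall, and Marron (1988) studied the corresponding question for kernel bandwidths.
3. We show that the gain exceeds $1/n$ by a power of $n$ exactly when the maxima of $|f'|$ have order less than three (Section 7).

The main tool, developed in Section 5, is a formula for the local mean squared error with remainder $n^{-1+o(1)}$. A limit theorem would not suffice, since the effect to be detected has size $n^{-14/15}$.

## 2. The regression model

We observe $Y_i=f(X_i)+\sigma\psi_i$ at $X_i=i/n$, $i=0,\dots,n$, where $\sigma>0$ and the $\psi_i$ are independent standard normal variables. We identify $f$ with the vector $(f(X_i))$, write $Dv_i=v_{i+1}-v_i$, and let $\|\cdot\|$ be the Euclidean norm. The estimate $\hat f^K$ is the solution of

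$$\begin{aligned}&\text{minimize}\quad\sum_{i=0}^n(Y_i-v_i)^2\\&\text{subject to}\quad|Dv_i|\le K/n,\quad i=0,\dots,n-1.\end{aligned}\tag{2}$$

Let $\bar f^K$ be the solution of the same problem with $f$ in place of $Y$. The error, the loss and the risk are

$$e^K=\hat f^K-f,\qquad L_n(K)=\|e^K\|^2/n,\qquad R_n(K)=E[L_n(K)].$$

The following assumption is in force throughout.

*Assumption 1.* We have $f\in C^2[0,1]$ and $K_0=\max|f'|>0$. The function $u=K_0-|f'|$ has finitely many zeros $z_j$. For some $p\ge1$ and constants $c_j>0$,

$$u(x)\sim c_j|x-z_j|^p\quad\text{and}\quad f''(x)=O(|x-z_j|^{p-1})\qquad\text{as }x\to z_j.$$

If $d(x)$ is the distance from $x$ to the nearest $z_j$, then $u\asymp d^p$ and $|f''|\le Cd^{p-1}$ on $[0,1]$. Here and below, $c$ and $C$ denote positive constants that do not depend on $n$. Nondegenerate interior maxima of $|f'|$ have $p=2$, and a maximum at an endpoint typically has $p=1$.

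To choose $K$ from data, suppose that we also have observations $Y_i'=f(X_i-\frac1{2n})+\sigma\psi_i'$, $i=1,\dots,n$, with new independent standard normal noise. This amounts to holding out every second point of a sample of size $2n+1$.

*Validation algorithm*

*Step 1.* Solve (2) for $0\le K\le\sqrt n$.

*Step 2.* Let $\hat K_n$ be any value in this range that minimizes

$$\mathrm{CV}(K)=\sum_{i=1}^n\Big(Y_i'-\tfrac12(\hat f^K_{i-1}+\hat f^K_i)\Big)^2 .$$

Our analysis rests on the cumulative residuals $\lambda_i=\sum_{j\le i}(\hat f^K_j-Y_j)$. Adding a small constant to $\hat f_0^K,\dots,\hat f_i^K$ shows that

$$\lambda_{-1}=\lambda_n=0,\qquad D\hat f^K_i=\frac Kn\operatorname{sign}(\lambda_i)\quad\text{whenever }\lambda_i\ne0.\tag{3}$$

**Proposition 1.** *For all $K,K'\ge0$, we have $\max_i|\hat f_i^K-\hat f_i^{K'}|\le|K-K'|$.*

**Proof:** Let $y=\hat f^K-\hat f^{K'}$ and $\nu_j=\sum_{l\le j}y_l$. By (3), $\nu_j>0$ implies $Dy_j\ge-|K-K'|/n$, and $\nu_j<0$ implies $Dy_j\le|K-K'|/n$. Suppose that $y_i>|K-K'|$. Then $\nu_i>0$ or $\nu_{i-1}<0$. In the first case, induction gives $y_j>0$ and $\nu_j>0$ for all $j\ge i$, contradicting $\nu_n=0$. In the second case, backward induction contradicts $\nu_{-1}=0$. Exchanging $K$ and $K'$ completes the proof. □

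## 3. A Brownian optimization problem

In this section, we define the constants that appear in our results. Let $W$ be a standard Brownian motion. For $a,b\ge0$, let $h(x)=\max(bx,-ax)$ and

$$\mathcal F_T(a,b)=E\left[\inf_G\int_0^T\Big(\tfrac12G'(t)^2+h\big(G(t)-W(t)\big)\Big)dt\right],$$

where $G$ ranges over absolutely continuous functions. This is a least energy approximation problem in the sense of Kabluchko and Lifshits (2017), who solved the case of a quadratic penalty. Lifshits and Setterqvist (2015) studied the case of a hard constraint.

*Definition 1.* Let $\Phi(a,b)=\frac23\lim_{T\to\infty}\mathcal F_T(a,b)/T$, and put $\Phi=0$ if an argument is negative. Let

$$\varphi_K(x)=\Phi\big(K+f'(x),\,K-f'(x)\big),\qquad V(K)=\int_0^1\varphi_K(x)\,dx .$$

**Proposition 2.** *The limit exists. On $[0,\infty)^2$ the function $\Phi$ is concave, nondecreasing and homogeneous of degree $2/3$, and $\Phi(a,b)\asymp\min(a,b)^{2/3}$. It is Hölder continuous with exponent $2/3$. For every $H>0$ there is $c>0$ such that $V(K)-V(K_0)\ge c(K-K_0)$ on $[K_0,K_0+H]$. If $p<3$, then*

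$$A=\lim_{\delta\downarrow0}\frac{V(K_0)-V(K_0-\delta)}{\delta}$$

*exists, and $0<A<\infty$.*

**Proof:** The function $T\mapsto\mathcal F_T$ is nonnegative and superadditive, so the limit equals $\sup_T\mathcal F_T/T$. It is positive for $a,b>0$, since $W$ is not constant. Concavity and monotonicity hold because the integral is affine and nondecreasing in $(a,b)$. Brownian scaling gives homogeneity, and hence $\Phi(a,b)\ge\Phi(1,1)\min(a,b)^{2/3}$.

For the upper bound, assume by symmetry that $0<b\le a$, and put $\ell=b^{-2/3}$. Let $G$ interpolate linearly the values $G(k\ell)=\max\{W(t):t\ge0,\ |t-k\ell|\le\ell\}$. Then $G\ge W$, and the expected cost per unit time is at most $C(1/\ell+b\sqrt\ell)=2Cb^{2/3}$. If $b=0$, a constant $G$ has zero cost. Concavity now gives $0\le\Phi(a,b+t)-\Phi(a,b)\le\Phi(a,t)\le Ct^{2/3}$, and likewise in the first argument.

On $[|f'(x)|,\infty)$ the function $K\mapsto\varphi_K(x)$ is concave and unbounded above, so its slopes are strictly positive. The same is true of $V$ on $[K_0,\infty)$. Concavity also gives, for $\delta>0$,

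$$0\le\varphi_{K_0}-\varphi_{K_0-\delta}\le\varphi_{K_0}\min(1,\delta/u)\le C\min(u^{2/3},\,\delta u^{-1/3}).\tag{4}$$

If $p<3$, then $u^{-1/3}$ is integrable, and the last claim follows by dominated convergence. □

The constant $A$ measures the benefit of underestimation. Its cost is measured by

$$B=\frac{p^2}{6(p+3)(2p+3)}\left[\,8\sum_{z_j\in(0,1)}\Big(\frac{p+1}{c_j}\Big)^{3/p}+\sum_{z_j\in\{0,1\}}\Big(\frac{p+2}{2c_j}\Big)^{3/p}\right].\tag{5}$$

Put $\gamma=2+3/p$ and $\tau_n=(\sigma^2/n)^{2/3}$. For $p<3$, we will show that replacing $K_0$ by $K_0-\delta$ changes the loss by approximately $-A\tau_n\delta+B\delta^\gamma$. This expression is minimized at

$$\delta_n=\Big(\frac{A\tau_n}{\gamma B}\Big)^{p/(p+3)}.\tag{6}$$

## 4. Examples

### *4.1. The sine function*

After a change of scale, the experiment of Bertsimas et al. (1999) has $f(x)=\sin2\pi x$. The steepest points are $0$, $1/2$ and $1$, with $p=2$ and $c_j=4\pi^3$. Therefore

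$$B=\frac{6\sqrt3+\sqrt2}{105\,\pi^{9/2}},\qquad\delta_n=\Big(\frac{2A}{7B}\Big)^{2/5}\Big(\frac{\sigma^2}n\Big)^{4/15}.$$

### *4.2. A function that is steepest at an endpoint*

For $f(x)=x^2/2$, we have $p=1$ and $B=9/320$, so that $\delta_n=(64A/9)^{1/4}(\sigma^2/n)^{1/6}$. The shortfall is larger here, because a given $\delta$ distorts $f$ on a shorter interval.

## 5. Local behavior of the estimate

In this section, we show that the error at a point is determined by the nearby noise, and we compute its mean square. In all proofs we take $\sigma=1$. The general case follows on dividing $Y$, $f$ and $K$ by $\sigma$. We extend the noise sequence to all integers.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. Following Erdős, Knowles, and Yau (2013), we write $U\prec v$, or $U=O_\prec(v)$, if for every $\epsilon>0$ we have $|U|\le n^\epsilon v$ w.o.p. These statements are uniform in all indices and parameters that vary with $n$, so they survive union bounds over polynomially many cases. All variables whose expectations we bound in this way have polynomially bounded moments, so the exceptional events contribute negligibly.

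*Definition 2.* A sequence $g$ on an interval of integers is *admissible with bounds* $(a_j,b_j)$ if there is a sequence $\lambda$ such that

$$\lambda_j=\lambda_{j-1}+g_j-\psi_j,\qquad -a_j\le Dg_j\le b_j,$$

with $Dg_j=b_j$ whenever $\lambda_j>0$ and $Dg_j=-a_j$ whenever $\lambda_j<0$.

By (3), the error $e^K$ is admissible with bounds $(K/n+Df_j,\ K/n-Df_j)$. We obtain a sequence with constant bounds $a,b>0$ from the problem

$$\text{minimize}\quad\frac12\sum_{j=1}^N(G_j-G_{j-1})^2+\sum_{j=0}^Nh(G_j-W_j),\qquad W_j=\psi_1+\dots+\psi_j.\tag{7}$$

The increments $g_j=G_j-G_{j-1}$ of a minimizer are unique. We extend them by zero outside $[1,N]$ and call $g$ the *homogeneous solution* on $[1,N]$. Other intervals are treated by translation. With $\lambda=G-W$, the optimality conditions are $Dg_j\in\partial h(\lambda_j)$ for $0\le j\le N$. Hence $g$ is admissible on $[1,N]$ with bounds $(a,b)$.

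Our first estimate uses an argument familiar from isotonic regression.

**Lemma 1.** *Let $y$ be either $\hat f^K-\bar f^K$ on $[0,n]$ or a homogeneous solution extended by zero. Let $0\le m\le n^2$ and $\alpha\ge0$ be deterministic, with $[i-m,i+m]$ in the domain of $y$. If $Dy\le\alpha$ throughout this interval, or $Dy\ge-\alpha$ throughout it, then $y_i\prec\alpha m+(m+1)^{-1/2}$.*

**Proof:** In both cases there is a sequence $\nu$ with $\nu_j-\nu_{j-1}=y_j-\psi_j$ and $\nu_jDy_j\ge0$. In the first case it is the difference of the two sequences of cumulative residuals, and in the second it is $\lambda$.

Suppose that $t=y_i-\alpha m>0$. The maximal interval $[r,s]\ni i$ on which $y\ge t$ has more than $m$ points. Maximality gives $\nu_{r-1}\ge0\ge\nu_s$, so the average of $\psi$ over $[r,s]$ is at least $t$. Negative values of $y_i$ are treated in the same way. A union bound over intervals gives, for all $t>0$,

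$$\Pr\{|y_i|\ge\alpha m+t\}\le\sum_{k>m}2ke^{-kt^2/2}.$$

This proves the claim. With $m=0$, it also bounds all moments of $y_i$. □

For the rest of this section, fix a small $\eta>0$ and a constant $C_0$, and assume that

$$\frac1{C_0n^2}\le a,b\le\frac{C_0}n,\qquad\beta=\min(a,b),\qquad\frac{n^\eta\beta^{-2/3}}{C_0}\le T\le n^2 .\tag{8}$$

Lemma 1 with $m=\lceil\beta^{-2/3}\rceil$ shows that every homogeneous solution satisfies

$$g_i\prec\beta^{1/3},\qquad\text{uniformly in }i\text{ and }N.\tag{9}$$

To compare two admissible sequences, we run the optimality conditions forward in time:

$$g^*_{j+1}=\begin{cases}g^*_j+b,&\lambda^*_j>0,\\ g_j^*-a,&\lambda^*_j\le0,\end{cases}\qquad\lambda^*_{j+1}=\lambda^*_j+g^*_{j+1}-\psi_{j+1}.\tag{10}$$

This recursion is unstable, in a sense that is uniform in the ratio $a/b$.

**Lemma 2.** *Let $\beta\le1/4$ and $M\ge\beta^{1/3}$. For any deterministic initial state,*

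$$\Pr\{|g_j^*|\le M\text{ for }0\le j\le T\}\le Ce^{-cT\beta/M},$$

*where $c$ and $C$ are absolute constants.*

**Proof:** See the Appendix. □

Two bounded admissible sequences that differ noticeably would trap a solution of (10) between them. This leads to the following result.

**Proposition 3.** *Assume (8). Let $g$ and $g'$ be admissible on $[i-T,i+T]$ for the same noise, with all bounds within $\epsilon$ of $(a,b)$. Suppose that both are $O_\prec(\beta^{1/3})$ on this interval. Then w.o.p.*

$$|g_i-g_i'|\le2\epsilon T+2n^{-2}.$$

**Proof:** Take $i=0$ and $M=n^{\eta/2}\beta^{1/3}$. W.o.p. both sequences are bounded by $M$. Suppose that $g_0-g_0'>2\epsilon T+2n^{-2}$. We have

$$(\lambda_0-\lambda_0')+(\lambda'_{-1}-\lambda_{-1})=g_0-g_0'.$$

The reversal $(g_j,\psi_j,\lambda_j)\mapsto(g_{-j},\psi_{-j},-\lambda_{-j-1})$ preserves admissibility, with the two bounds exchanged, and it exchanges the two terms on the left. We may therefore assume that $\lambda_0-\lambda_0'>n^{-2}$.

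There is then a point $(\lambda_0^*,g_0^*)$ of the lattice $n^{-2}\mathbb Z^2$ for which

$$\lambda_j'<\lambda_j^*<\lambda_j,\qquad g'_j+\epsilon(T-j)<g_j^*<g_j-\epsilon(T-j)\tag{11}$$

holds at $j=0$. Run (10) from this point. The first pair of inequalities in (11) implies $Dg'_j-\epsilon\le Dg_j^*\le Dg_j+\epsilon$. This gives the second pair at $j+1$, which in turn gives the first pair at $j+1$. Hence $|g^*_j|\le M$ for $0\le j\le T$.

Since $T\beta>2M$, both branches of (10) must be used. Thus $|\lambda_0^*|\le TM+\sum_{j=1}^T|\psi_j|\le n^3$ w.o.p., which leaves $O(n^7)$ possible lattice points. By Lemma 2, the probability that any of them produces a sequence bounded by $M$ is at most $Cn^7\exp(-cn^{\eta/2})$. □

**Proposition 4.** *Assume (8), and let $Z$ be the value at $i$ of the homogeneous solution on $[i-T,i+T]$. Then*

$$E[Z^2]=\Phi(a,b)+O_\prec(1/n).$$

**Proof:** See the Appendix. □

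## 6. The optimal Lipschitz constant: Main result

**Theorem 1.** *Suppose that Assumption 1 holds with $p<3$, and let $\delta_n$ be given by (6). Then:*

1. *Almost surely, $L_n(K_0)\sim V(K_0)\tau_n$ and, uniformly for $t$ in bounded subsets of $[0,\infty)$,*

$$\frac{L_n(K_0-t\delta_n)-L_n(K_0)}{A\tau_n\delta_n}\longrightarrow-t+\frac{t^\gamma}\gamma .$$

2. *Almost surely, any minimizers $K_n^*$ of $L_n$ over $[0,\infty)$ satisfy*

$$K_0-K_n^*\sim\delta_n,\qquad L_n(K_0)-L_n(K_n^*)\sim\frac{p+3}{2p+3}\,A\tau_n\delta_n.\tag{12}$$

3. *Parts 1 and 2 also hold with $R_n$ in place of $L_n$.*
4. *Almost surely, (12) holds with the output $\hat K_n$ of the validation algorithm in place of $K_n^*$.*

*Remarks.*

1. The almost sure statements hold under any coupling of the samples for different $n$.
2. For $p=2$, a shortfall $t\delta_n$ is profitable when $0<t<(7/2)^{2/5}\approx1.65$, and harmful for larger $t$.
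3. Validation estimates $K_0$ consistently, but the leading term of its error is deterministic and negative. For all large $n$, it selects a class that does not contain $f$.

We prepare the proof with three results. The first describes the approximation error.

**Proposition 5.** *Let $p\ge1$ and $K=K_0-\delta$, with $n^{-2/3}\le\delta\le n^{-1/10}$. For large $n$, we have $\bar f_i^K=f_i$ whenever $d(X_i)\ge C\delta^{1/p}$. Each $D\bar f^K_i$ has the sign of $Df_i$, and $|D\bar f^K_i|\ge\min(|Df_i|,K/n)$. Uniformly in $\delta$,*

$$\|\bar f^K-f\|^2=(B+o(1))\,n\delta^\gamma .$$

**Proof:** See the Appendix. □

The next result is the second-order expansion. We write $\delta_+=\max(\delta,0)$.

**Proposition 6.** *Let $p<3$ and $H>0$, and let $\eta>0$ be sufficiently small. Put $\Lambda=n^{1/3}|\delta|+n\delta_+^\gamma+n^{7\eta}$. W.o.p., $\|e^{K_0}\|^2=(V(K_0)+o(1))n^{1/3}$ and, simultaneously for all $K=K_0-\delta$ with $-H\le\delta\le n^{-1/10}$,*

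$$\|e^K\|^2-\|e^{K_0}\|^2=n^{1/3}\big(V(K)-V(K_0)\big)+Bn\delta_+^\gamma+o(\Lambda),\tag{13}$$

$$\|e^K-e^{K_0}\|\le n^{-2\eta}\Lambda.\tag{14}$$

*The $o(\cdot)$ terms have deterministic bounds that are uniform in $\delta$.*

**Proof:** We first take $\delta$ in the grid $n^{-2/3}\mathbb Z$. Write $d_i=d(X_i)$ and $u_i=u(X_i)$, and let $K'$ stand for either $K$ or $K_0$. Set

$$w_0=n^{2\eta-1/(2p+3)},\qquad w=\max(w_0,\,C_1\delta_+^{1/p}),\qquad\Xi=n^{1/3}w\,(w^p+|\delta|)^{2/3}.$$

Here $C_1\ge1$ is so large that $u\ge2\delta$ and $\bar f^K=f$ wherever $d\ge w/2$. Note that $\Xi\ge n^{2\eta}$. Let $\mathcal I$ be the set of indices with $d_i>w$ and $\min(i,n-i)\ge n^{2/3+2\eta}$. Steps 1 and 2 below are valid for every $p\ge1$.

*Step 1: indices outside $\mathcal I$.* Let $y=\hat f^{K'}-\bar f^{K'}$ and $s=w^p+|\delta|$. Within distance $2w$ of each $z_j$, the increments of $y$ are bounded on one side by $Cs/n$. This follows from Proposition 5 if $K'<K_0$, and from $\bar f^{K'}=f$ otherwise.

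If $d_i\le w$, apply Lemma 1 with $m=\min(i,n-i,\lfloor(n/s)^{2/3}\rfloor)$, which is at most $nw$. We obtain

$$y_i^2\prec(s/n)^{2/3}+\frac1{1+\min(i,n-i)}.$$

For the other $O(n^{2/3+2\eta})$ indices outside $\mathcal I$, the same bound holds with $s$ replaced by $1$. Summing, and using Proposition 2 for the second estimate, we get

$$\sum_{i\notin\mathcal I}y_i^2\prec\Xi,\qquad n^{-2/3}\sum_{i\notin\mathcal I}\varphi_{K'}(X_i)\le C\,\Xi.\tag{15}$$

*Step 2: indices in $\mathcal I$.* For $i\in\mathcal I$, let

$$a=\frac{K'+f'(X_i)}n,\qquad b=\frac{K'-f'(X_i)}n,\qquad T=\lceil n^\eta\beta^{-2/3}\rceil,$$

where $\beta=\min(a,b)\ge u_i/(2n)$. Let $Z_i^{K'}$ be the value at $i$ of the homogeneous solution on $[i-T,i+T]$.

The definition of $\mathcal I$ ensures that (8) holds, that $T=o(nd_i)$, and that $[i-2T,i+2T]\subset[0,n]$. On this interval $\bar f^{K'}=f$, and the bounds of $e^{K'}$ are within $\epsilon=Cd_i^{p-1}T/n^2=o(\beta)$ of $(a,b)$. By Lemma 1, $e^{K'}\prec\beta^{1/3}$ on $[i-T,i+T]$, so Proposition 3 applies.

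Write $\Delta(x,y)=|x-y|(|x|+|y|)$. This quantity bounds both $|x^2-y^2|$ and $(x-y)^2$. We have

$$\Delta(e_i^{K'},Z_i^{K'})\prec\beta^{1/3}\epsilon T+n^{-2}\le\frac{Cn^{2\eta}}{nd_i},\qquad\text{so}\qquad\sum_{i\in\mathcal I}\Delta(e_i^{K'},Z_i^{K'})\prec n^{2\eta}.\tag{16}$$

Outside $\mathcal I$, write $e^{K'}=y+(\bar f^{K'}-f)$, and bound the cross term by $2|xy|\le x^2/\log n+y^2\log n$. Together with (15) and (16), this gives

$$\|e^{K'}\|^2=\sum_{i\in\mathcal I}(Z_i^{K'})^2+(1+o(1))\|\bar f^{K'}-f\|^2+O_\prec(\Xi).\tag{17}$$

By Proposition 4, (15), and the Hölder continuity of $\Phi$,

$$\sum_{i\in\mathcal I}E[(Z_i^{K'})^2]=n^{-2/3}\sum_{i\in\mathcal I}\varphi_{K'}(X_i)+O_\prec(1)=n^{1/3}V(K')+O_\prec(\Xi).\tag{18}$$

*Step 3: fluctuations.* Let $\delta\ne0$ and $U_i=(Z_i^K)^2-(Z_i^{K_0})^2$. We claim that

$$\Delta(Z_i^K,Z_i^{K_0})\prec\theta_i:=n^{\eta-2/3}|\delta|\,u_i^{-1/3}.\tag{19}$$

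If $|\delta|\le u_i$, both values of $\beta$ are of order $u_i/n$. The claim then follows from (9) and Proposition 3, applied on the smaller window with $\epsilon=|\delta|/n$. If $|\delta|>u_i$, both variables are $O_\prec((|\delta|/n)^{1/3})$, which again gives (19).

The variable $U_i$ depends only on the noise in a window of radius $T_i\asymp n^\eta(n/u_i)^{2/3}=o(nd_i)$. Write $j\sim i$ if the two windows meet. In that case $d_j\asymp d_i$. Since $p<3$,

$$\Sigma:=\sum_{i\in\mathcal I}\theta_i\le Cn^{1/3+\eta}|\delta|,\qquad\Gamma:=\max_i\sum_{j\sim i}\theta_j\le\frac{Cn^{2\eta}|\delta|}{w_0^p}\le Cn^{p/(2p+3)}|\delta|.$$

Truncate $U_i$ at $n^{\epsilon'}\theta_i$, with $\epsilon'>0$ arbitrary, and center it. In the $2k$-th moment of the sum, a term vanishes unless each of its $2k$ windows meets another. The windows of a nonzero term thus form at most $k$ connected groups. Summing along a spanning tree of each group, and using $\Gamma\le\Sigma$, bounds the moment by $C_k(n^{2\epsilon'}\Sigma\Gamma)^k$. Since $p/(2p+3)<1/3$ and $\eta$ is small, Markov's inequality gives

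$$\sum_{i\in\mathcal I}(U_i-E[U_i])\prec(\Sigma\Gamma)^{1/2}\le Cn^{1/3-c}|\delta|.\tag{20}$$

*Step 4: conclusion.* If $w^p\le C_1^p|\delta|$, then $\Xi\le Cn^{1/3}|\delta|w^{1-p/3}\le Cn^{1/3-c}|\delta|$. Otherwise $w=w_0$ and $\Xi\le Cn^{6\eta}$. In both cases $\Xi\le Cn^{-c}\Lambda$. Hence (13) follows from (17), (18), (20) and Proposition 5.

By (15), (16) and (19),

$$\|e^K-e^{K_0}\|^2\prec\Sigma+n\delta_+^\gamma+\Xi\le Cn^\eta\Lambda\le Cn^{-6\eta}\Lambda^2,$$

which gives (14) with room to spare.

Taking $\delta=0$ in (17) and (18), we get $E\|e^{K_0}\|^2\sim V(K_0)n^{1/3}$. Projection is nonexpansive, so $\|e^{K_0}\|$ is a 1-Lipschitz function of the noise. By Gaussian concentration, it is within $O_\prec(1)$ of its root mean square. This proves the first claim.

Finally, we take a union bound over the grid. By Proposition 1, rounding $\delta$ toward zero to a grid point moves $e^K$ by at most $2n^{-1/6}$ in norm. Since $\|e^K\|^2=O(n^{1/3}+\Lambda)$ on the grid, this changes each term of (13) by $o(\Lambda)$ and preserves (14). □

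It remains to exclude large constants.

**Lemma 3.** *There is an absolute constant $c_0>0$ such that, for every fixed $H>0$, w.o.p.*

$$\inf_{K\ge K_0+H}\|e^K\|^2\ge c_0H^{2/3}n^{1/3}.$$

**Proof:** Let $\ell=\lceil(n/H)^{2/3}\rceil$, and divide the indices into blocks of length $3\ell+1$. In a block, let $I_1$ be the first $\ell$ indices and $I_3$ the third group of $\ell$ indices. Call the block good if $\min_{I_3}W_j-\max_{I_1}W_j>2\sqrt\ell$. These events are independent. Embedding the walk in a Brownian motion shows that their probability is bounded below by an absolute constant. Hence w.o.p. there are at least $cn/\ell$ good blocks.

We show that each good block contributes at least $1/12$ to $\|e^K\|^2$, for every $K\ge K_0+H$. Suppose that it contributes less than $1$. Then the sum of $|e_i^K|$ over the block is less than $2\sqrt\ell$, so $\max_{I_3}\lambda<\min_{I_1}\lambda$. Thus $\lambda>0$ on $I_1$ or $\lambda<0$ on $I_3$. By (3), $e^K$ has $\ell$ consecutive increments of the same sign and of size at least $H/n$. The block therefore contributes at least $(H/n)^2\ell^3/12\ge1/12$. □

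**Proof of Theorem 1:** Choose $H$ with $c_0H^{2/3}\ge5V(K_0)$, and call $[K_0-n^{-1/10},K_0+H]$ the central range. Below this range, $\|e^K\|^2$ is at least the squared distance from $f$ to the feasible set. This distance is nonincreasing in $K$, so Proposition 5 bounds its square below by $cn^{1-\gamma/10}\ge cn^{1/2}$. Together with Lemma 3 and Proposition 6, this shows that w.o.p.

$$\|e^K\|\ge2\|e^{K_0}\|\ge cn^{1/6}\quad\text{for all }K\text{ outside the central range}.\tag{21}$$

We have $n^{1/3}\delta_n\asymp n^{(3-p)/(3p+9)}$. Choose $\eta$ so that $7\eta$ is smaller than this exponent. For $K=K_0-t\delta_n$ in the central range, Propositions 2 and 6 give, w.o.p. and uniformly in $t$,

$$\frac{\|e^K\|^2-\|e^{K_0}\|^2}{An^{1/3}\delta_n}\ \begin{cases}=-t+t^\gamma/\gamma+o(1+t^\gamma),&t\ge0,\\ \ge c|t|-o(1),&t<0.\end{cases}\tag{22}$$

The function $-t+t^\gamma/\gamma$ has its unique minimum at $t=1$, with value $-(p+3)/(2p+3)$. Parts 1 and 2 follow by the Borel–Cantelli lemma. Since $\sup_K\|e^K\|\le\|Y\|+\|f\|$, we may also take expectations in these estimates, which proves part 3.

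For part 4, let $m_i^K=\frac12(\hat f^K_{i-1}+\hat f_i^K)-f(X_i-\frac1{2n})$. Then $m_i^K=\frac12(e^K_{i-1}+e_i^K)+O(n^{-2})$, with a remainder that does not depend on $K$. For any vector $e$,

$$\sum_{i=1}^n\Big(\frac{e_{i-1}+e_i}2\Big)^2=\|e\|^2-\frac{e_0^2+e_n^2}2-\frac{\|De\|^2}4 .$$

The fitted values lie between $\min Y_i$ and $\max Y_i$, and $\|De^K\|=O(1)$ for $K=O(\sqrt n)$. Hence $\|m^K\|^2=\|e^K\|^2+O_\prec(1)$, simultaneously for all $K$ in the range of the algorithm.

Given $Y$, the inner product $\langle\psi',m^K-m^{K_0}\rangle$ is a centered normal variable with standard deviation at most $\|e^K-e^{K_0}\|$. A union bound over a grid of spacing $n^{-2}$ and Proposition 1 now give, w.o.p. for all such $K$,

$$\Big|\mathrm{CV}(K)-\mathrm{CV}(K_0)-\big(\|e^K\|^2-\|e^{K_0}\|^2\big)\Big|\le n^\eta\big(1+\|e^K-e^{K_0}\|\big).$$

Outside the central range, this and (21) imply $\mathrm{CV}(K)>\mathrm{CV}(K_0)$. Inside it, the right-hand side is $o(\Lambda)$ by (14), so $\mathrm{CV}(K)-\mathrm{CV}(K_0)$ also satisfies (22). Therefore $K_0-\hat K_n\sim\delta_n$ almost surely, and part 1 gives the corresponding loss. □

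## 7. Extensions

The restriction $p<3$ marks a change in behavior. When the maxima of $|f'|$ are flatter, underestimation distorts $f$ on longer intervals, and there is almost nothing to gain.

**Theorem 2.** *Suppose that Assumption 1 holds with $p\ge3$. Then, for every $\epsilon>0$,*

$$R_n(K_0)-\inf_{K\ge0}R_n(K)=O(n^{-1+\epsilon}).$$

**Proof:** We use Steps 1 and 2 of the proof of Proposition 6. The constants in the exponents below depend only on $p$. Taking $\delta=0$ gives $nR_n(K_0)=n^{1/3}V(K_0)+O(n^{C\eta})$.

Consider any $K$ with $R_n(K)\le R_n(K_0)$. By Lemma 3 and Proposition 5, it lies in the central range. By Proposition 1, rounding $\delta$ to the grid changes $nR_n(K)$ by $O(1)$.

If $\delta\le0$, the set $\mathcal I$ is the same as for $\delta=0$. We discard the indices outside $\mathcal I$ and use (16), (18) and $\varphi_K\ge\varphi_{K_0}$. This gives $nR_n(K)\ge nR_n(K_0)-O(n^{C\eta})$.

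If $\delta>0$, put $x=n\delta^\gamma$. Then $\Xi\le C(x^{1/3}+n^{C\eta})$, and integrating (4) gives $n^{1/3}(V(K_0)-V(K))\le Cx^{1/3}\log n$. By (17), (18) and Proposition 5, for large $n$,

$$nR_n(K)-nR_n(K_0)\ge\tfrac12Bx-n^{C\eta}(1+x^{1/3})\ge-n^{C'\eta}.$$

Since $\eta$ is arbitrarily small, the result follows. □

## 8. Conclusions

We have shown that, when the maxima of the absolute slope have order less than three, the best constant in Lipschitz regression is eventually smaller than the true one. The shortfall is asymptotically deterministic, it is given by (6), and hold-out validation finds it.

Several questions remain. We have characterized $A$ through a Brownian optimization problem, but we have no closed form for it. For $p\ge3$, we have not determined on which side of $K_0$ the optimum lies. Finally, our proof of Proposition 4 uses Gaussian noise and equally spaced inputs, and it would be useful to know whether the same accuracy holds more generally.

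## Appendix

This appendix contains the proofs of Lemma 2 and of Propositions 4 and 5.

**Proof of Lemma 2:** Drop the stars and put $v_j=g_{j+1}$. Then $(\lambda_j,v_j)$ is a Markov chain. In one step, $\lambda$ changes by $v$ minus the new noise term. After that, $v$ changes by $b$ or $-a$ according to the sign of the new $\lambda$. Ties have probability zero, so by symmetry we may assume that $b=\beta\le a$.

Let $\ell=\lceil b^{-2/3}\rceil$, so that $1\le b\ell^{3/2}\le2$ and $\ell\le2M/b$. By the Markov property, it suffices to show that from any state, $|v|$ exceeds $M$ within $CM/b$ steps with probability at least $c$. Put

$$Q_+=\{\lambda>0,\ v\ge0\},\qquad Q_-=\{\lambda\le0,\ v\le0\}.$$

A chain with $|v|\le M$ enters $Q_+\cup Q_-$ within $M/b+1$ steps. Indeed, until it does so, $\lambda$ keeps its sign and $|v|$ decreases by at least $b$ at each step.

At each stage below, $S_k$ denotes the sum of the next $k$ noise terms. We use the barrier

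$$\mu_k=\sqrt\ell+\frac{bk(k-1)}2-\frac{bk^2}8\ \ge\ \frac{\sqrt\ell}2+\frac{k^2}{4\ell^{3/2}}\ \ge\ \frac{\sqrt\ell}4+\frac k{2\sqrt\ell}.$$

By the exponential martingale inequality, each of the events $\{S_k<\mu_k\text{ for all }k\}$ and $\{S_k>-\mu_k\text{ for all }k\}$ has probability at least $1-e^{-1/4}$.

Suppose that the chain is in $Q_-$. During the next $\ell$ steps, $v\le b\ell$. On the event $S_\ell\ge7\sqrt\ell$, we thus reach a state with $\lambda\le-5\sqrt\ell$ and $v\le b\ell$. After $k$ further steps, provided that $\lambda$ has not been positive earlier,

$$\lambda\le-5\sqrt\ell+kb\ell-\frac{bk(k-1)}2-S_k\le-\mu_k-S_k.$$

Here we used $kb\ell\le2b\ell^2+bk^2/8$. So, with probability at least $c$, $\lambda$ stays negative forever and $v$ decreases by at least $b$ at each step.

Suppose that the chain is in $Q_+$, and consider the event $S_\ell\le-\sqrt\ell$. If $v$ becomes negative within $\ell$ steps, the chain is in $Q_-$ at that moment, and the previous case applies. Otherwise we reach a state with $\lambda>\sqrt\ell$ and $v\ge0$. After $k$ further steps $\lambda>\mu_k-S_k$, provided that $\lambda$ has stayed positive earlier. So, with probability at least $c$, $v$ increases by $b$ at every step.

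Combining the stages by the strong Markov property completes the proof. □

**Proof of Proposition 4:** Let $N\ge n^5$. Let $G$ be the minimizer of (7) with the smallest $G_0$, let $g$ and $\lambda$ be as in Section 5, and let $F_N(a,b)$ be the expected minimum. Put $\rho_N=\frac1N\sum_{j=1}^NE[g_j^2]$. Proposition 3, with $\epsilon=0$, applies at all but $2T$ indices. With (9), it gives

$$\rho_N=E[Z^2]+O(n^{-2}).\tag{A.1}$$

We show that $\lambda$ is rarely near zero, deduce that $F_N$ is close to its Brownian counterpart, and then recover $\rho_N$ by scaling.

*Step 1.* Let $q(r)=\frac1N\sum_{j=1}^N\Pr\{|\lambda_j|\le r\}$. We claim that

$$q(r)\prec rn^{-1/3},\qquad r\ge1.\tag{A.2}$$

Since $G$ depends on the whole noise sequence, we bound the time that the walk spends near any slowly bending curve. Bass and Burdzy (2001) consider a related problem for Hölder curves.

Let $1\le r\le n^{1/3}$, and consider a block of $k=\lceil\sqrt{rn}\rceil$ indices. The second differences of $G$ are $O(1/n)$. On the block, $G$ is therefore within $Cr$ of an affine function, whose slope is at most $1$ in absolute value w.o.p.

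Fix an affine function. From any starting time and position, the expected number of the next $k$ indices at which $W$ is within $Cr$ of it is at most $1+\sum_{j\le k}C'r/\sqrt j=O(r\sqrt k)$. By the strong Markov property, this number has an exponential tail on the scale $r\sqrt k$. We take a union bound over a polynomial net of slopes and intercepts, measuring intercepts from the value of $W$ at the start of the block. It follows that the block contains $O_\prec(r\sqrt k)$ indices with $|\lambda_j|\le r$.

The oscillation of $\lambda$ over the block is $O_\prec(kn^{-1/3}+\sqrt k)=O_\prec(\sqrt k)$, and $r\le\sqrt k$. Fix $\epsilon>0$ and let $r'=n^\epsilon(rn)^{1/4}$. W.o.p., if one index of the block has $|\lambda_j|\le r$, then all $k$ indices have $|\lambda_j|\le r'$. Taking expectations and averaging over blocks, we obtain

$$\frac{q(r)}r\le n^{2\epsilon}\,\frac{q(r')}{r'}+n^{-2}.$$

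Iterate this $m$ times, stopping earlier if the radius exceeds $n^{1/3}$. The final radius is at least $n^{(1-4^{-m})/3}$, and $q\le1$. Choosing $m$ large and then $\epsilon$ small proves (A.2).

*Step 2.* Sample any competitor in the definition of $\mathcal F_{N+1}$ at the times $x,x+1,\dots,x+N$, and average over $x\in[0,1]$. The averaged penalty equals the integrated penalty, and the quadratic term does not increase, by Jensen's inequality. Hence $F_N\le\mathcal F_{N+1}$.

For the other direction, embed the walk in a Brownian motion, and interpolate $G$ and $\lambda$ linearly. Then $G(t)-W(t)=\lambda(t)-W^\circ(t)$, where $W^\circ$ consists of Brownian bridges independent of the walk. For any subgradient $h'$,

$$h(x-y)\le h(x)-h'(x)y+(a+b)|y|\,\mathbf 1\{|x|\le|y|\}.$$

Apply this with $x=\lambda(t)$ and $y=W^\circ(t)$. By convexity, $\int_0^Nh(\lambda(t))\,dt\le\sum_jh(\lambda_j)$. The linear term has mean zero. Both $W^\circ(t)$ and $\lambda(t)-\lambda_{\lceil t\rceil}$ are $O_\prec(1)$, so by (A.2) the expected integral of the last term is $N\,O_\prec(n^{-4/3})$. Thus $\mathcal F_N\le F_N+N\,O_\prec(n^{-4/3})$. For all sufficiently large $N$, we conclude that

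$$F_N(a,b)/N=\tfrac32\Phi(a,b)+O_\prec(n^{-4/3}).\tag{A.3}$$

*Step 3.* Use the minimizer for $(a,b)$ as a competitor for $(sa,sb)$. This gives

$$F_N(sa,sb)\le sF_N(a,b)-\tfrac12(s-1)N\rho_N .$$

For $s$ near $1$, (A.3) and homogeneity yield

$$(s-1)\rho_N\le3(s-s^{2/3})\Phi(a,b)+O_\prec(n^{-4/3}).$$

We have $3(s-s^{2/3})=s-1+O((s-1)^2)$ and $\Phi(a,b)=O(n^{-2/3})$. Taking $s=1\pm n^{-1/3}$, we obtain $\rho_N=\Phi(a,b)+O_\prec(1/n)$, and (A.1) completes the proof. □

The relation between mean square and optimal value in Step 3 is analogous to an identity of Groeneboom (2011) for Brownian motion with parabolic drift.

**Proof of Proposition 5:** We use three standard facts about least squares fitting by nonincreasing functions (Robertson, Wright, and Dykstra, 1988).

- The fit is nonexpansive in the maximum norm.
- It equals the data at the last point if the data are smallest there, and at the first point if they are largest there.
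- For data $x$ and fit $\bar x$, we have $\min(Dx_i,0)\le D\bar x_i\le0$, because $x_i\ge\bar x_i>\bar x_{i+1}\ge x_{i+1}$ at a jump.

Consider a point $z_j$, and suppose by symmetry that $f'(z_j)=K_0$. Let $r=(\delta/c_j)^{1/p}$, so that $r\to0$ and $nr\to\infty$. Let $t_1=2(p+1)^{1/p}$, and let $J_j$ be the set of design points within $t_1r$ of $z_j$. For $|t|\le t_1$ with $z_j+rt\in[0,1]$, Assumption 1 gives

$$\frac{f(z_j+rt)-f(z_j)-Krt}{\delta r}\longrightarrow\omega(t)=t\Big(1-\frac{|t|^p}{p+1}\Big)$$

uniformly, together with the first derivative.

On each $J_j$, replace $f(x)-Kx$ by its nonincreasing fit, and leave $f$ unchanged elsewhere. The resulting vector solves a relaxation of the noiseless problem, in which only one-sided constraints inside the sets $J_j$ are kept.

This vector is also feasible for the full problem. On $[-t_1,t_1]$, the function $\omega$ has its strict maximum at $-t_1$ and its strict minimum at $t_1$, with $\omega'<0$ at both. By the second fact, the vector agrees with $f$ at each end of $J_j$ that is interior to $[0,1]$. By the third fact, its increments inside $J_j$ lie between $\min(Df_i,K/n)>0$ and $K/n$. All other increments are those of $f$, at places where $u\ge\delta$. Hence the vector is $\bar f^K$, and the first two claims follow.

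By the first fact, $J_j$ contributes $n\delta^2r^3\big(\int(\omega-\bar\omega)^2+o(1)\big)$ to $\|\bar f^K-f\|^2$, where $\bar\omega$ is the nonincreasing fit to $\omega$.

If $z_j$ is interior, then $\bar\omega=0$ on $[-s,s]$, where $s^p=p+1$, and $\bar\omega=\omega$ elsewhere. Integration gives

$$\int(\omega-\bar\omega)^2=\frac{4p^2s^3}{3(p+3)(2p+3)}.$$

If $z_j=0$, then $\bar\omega=\omega(s)$ on $[0,s]$ and $\bar\omega=\omega$ elsewhere, where $s\omega(s)=\int_0^s\omega$. This gives $s^p=(p+2)/2$ and

$$\int(\omega-\bar\omega)^2=\frac{p^2s^3}{6(p+3)(2p+3)}.$$

The case $z_j=1$ is symmetric. Summing over $j$ gives the constant (5). □

## References

Al-Ghattas, O. (2026). Risk reversal for least squares estimators under nested convex constraints. arXiv:2601.16041.

Bass, R.F., & Burdzy, K. (2001). The supremum of Brownian local times on Hölder curves. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 37*, 627–642.

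Bertsimas, D., Gamarnik, D., & Tsitsiklis, J.N. (1999). Estimation of time-varying parameters in statistical models: An optimization approach. *Machine Learning, 35*, 225–245.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics, 42*, 2340–2381.

Erdős, L., Knowles, A., & Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Annales Henri Poincaré, 14*, 1837–1926.

Fang, B., & Guntuboyina, A. (2019). On the risk of convex-constrained least squares estimators under misspecification. *Bernoulli, 25*, 2206–2244.

Groeneboom, P. (2011). Vertices of the least concave majorant of Brownian motion with parabolic drift. *Electronic Journal of Probability, 16*.

Härdle, W., Hall, P., & Marron, J.S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? *Journal of the American Statistical Association, 83*, 86–95.

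Kabluchko, Z., & Lifshits, M. (2017). Least energy approximation for processes with stationary increments. *Journal of Theoretical Probability, 30*, 268–296.

Lifshits, M., & Setterqvist, E. (2015). Energy of taut strings accompanying Wiener process. *Stochastic Processes and their Applications, 125*, 401–427.

Milstein, G.N., & Nussbaum, M. (2001). Maximum likelihood estimation of a nonparametric signal in white noise by optimal control. *Statistics & Probability Letters, 55*, 193–203.

Robertson, T., Wright, F.T., & Dykstra, R.L. (1988). *Order restricted statistical inference.* Chichester: Wiley.

Schmidt-Hieber, J., & Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli, 30*, 1845–1877.

Takatsu, K., Zhang, T., & Kuchibhotla, A.K. (2023). From isotonic to Lipschitz regression: A new interpolative perspective on shape-restricted estimation. arXiv:2307.05732.

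van de Geer, S. (1990). Estimating a regression function. *Annals of Statistics, 18*, 907–924.

Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.
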